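# Sharp Lower Bounds on the Number of Solution Matchings in Colored Bipartite Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Color each edge of $K(n,n)$ red or blue, and let $N_r$ be the number of perfect matchings with exactly $r$ red edges. Karzanov, and later Yi, Murty and Spera, characterized when $N_r>0$. We determine how much more than existence can be guaranteed. For every coloring, a nonzero $N_r$ is at least $\min\{r,n-r\}!$, and this is best possible.

Suppose further that $2\le r\le n-2$ and that some $2\times2$ subgraph has an odd number of red edges. Then $N_r$ is at least a constant times $n^{-3/2}\min\{\sum_{i\le r}N_i,\sum_{i\ge r}N_i\}$, and the exponent $3/2$ is best possible. Under the same two assumptions, and for all sufficiently large $n$, we find the exact minimum of $N_r$ over colorings containing red and blue matchings of given sizes $s\ge r$ and $t\ge n-r$. It is attained by a coloring in which one color class is a matching.

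**Key words** assignment problem, $0-1$ cost matrix, exact matching, hit numbers, extremal coloring.

## 1 Introduction

Let $c=(c_{ij})$ be a $0-1$ matrix of order $n$, and let $0\le r\le n$. An assignment of cost exactly $r$ is a $0-1$ solution of

$$\sum_{j}x_{ij}=1\ \text{ for all } i,\qquad \sum_{i}x_{ij}=1\ \text{ for all } j,\qquad \sum_{i,j}c_{ij}x_{ij}=r. \tag{1}$$

Color the edge $(i,j)$ of $G=K(n,n)$ red when $c_{ij}=1$ and blue otherwise. Following Yi, Murty and Spera [11], we call a solution of (1) a *solution matching*. An *odd subgraph* is a $2\times2$ subgraph with one or three red edges. Let $N_r$, $N_{\le r}$, $N_{\ge r}$ count the perfect matchings with exactly, at most, and at least $r$ red edges.

Karzanov [8] determined when (1) is solvable. The central case is Theorem 3 of [11]: if $2\le r\le n-2$, and $G$ has an odd subgraph, a red matching of size $r$ and a blue matching of size $n-r$, then $N_r\ge1$. Later work treats the complexity of the problem in complete graphs [4] and in other dense graphs [3]. A recent preprint [2] presents a deterministic polynomial algorithm for all bipartite graphs. These results concern finding one solution.

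In rook theory the $N_r$ are the hit numbers of the red board [7]. The closest counting result known to us is Wang's bound on permanents of $\pm1$ matrices [10], refined by Budrevich and Guterman [1]. It implies that if $G$ has an odd subgraph, then at least $(n-1)!$ perfect matchings have even cost and at least $(n-1)!$ have odd cost. It gives no lower bound for an individual $N_r$.

In this paper we prove three lower bounds on $N_r$, each with an example showing that it cannot be improved.

* If $2\le r\le n-2$ and $G$ has an odd subgraph, then $N_r=\Omega(n^{-3/2})\min\{N_{\le r},N_{\ge r}\}$, and this is sharp up to the constant (Theorem 1). The existence theorem above is an immediate consequence.
* In every coloring, one solution matching forces $\min\{r,n-r\}!$ of them (Theorem 2). This is a red-blue analogue of M. Hall's factorial bound for perfect matchings [5].
* For $n$ sufficiently large and $2\le r\le n-2$, we find the exact minimum of $N_r$ over colorings with an odd subgraph and with red and blue matchings of prescribed sizes (Theorem 3). For example, if both colors contain perfect matchings, the minimum is $\binom nr$ times the number of derangements of $\min\{r,n-r\}$ objects.

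## 2 Some Preliminaries

We identify edges with cells of the array $c$, and perfect matchings with permutations of $[n]=\{1,\dots,n\}$. The number of red edges of $\pi$ is its cost $c(\pi)$. The red and blue subgraphs are $G_R$ and $G_B$, and $b=n-r$ throughout. A *$k$-exchange* replaces exactly $k$ edges of a perfect matching to give another one. Two perfect matchings are *adjacent* if they differ by a 2-exchange. All congruences are modulo 2.

**PROBLEM 1** Given: $2\le r\le n-2$, $r\le s\le n$ and $b\le t\le n$. Required: the least value of $N_r$ over all colorings of $K(n,n)$ that have an odd subgraph, a red matching of size $s$ and a blue matching of size $t$.

As an example, let the red cells be $(1,1),\dots,(s,s)$. This coloring has an odd subgraph and a blue perfect matching. Its solution matchings are the permutations with exactly $r$ fixed points in $[s]$. Their number is

$$h(n,s,r)=\binom sr D(b,s-r),\qquad D(b,j)=\sum_{i=0}^{j}(-1)^i\binom ji(b-i)!, \tag{2}$$

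where $D(b,j)$ counts the permutations of $[b]$ with no fixed point in $[j]$. For $b\ge2$ we have

$$0<h(n,s,r)\le\binom sr b!\le \frac{n!}{r!}. \tag{3}$$

**Lemma 1** *If $3\le r\le n-2$, then $h(n,s,r)$ is strictly increasing in $s$ for $r\le s\le n$.*

**Proof.** Let $j=s-r<b$. There are $D(b,j)-D(b,j+1)$ permutations of $[b]$ that fix $j+1$ and no point of $[j]$. In each of them, $j+1$ can be inserted into the cycles on the other points in $b-1$ ways. The results are distinct and are counted by $D(b,j+1)$. Hence $D(b,j+1)\ge(1-1/b)D(b,j)$, and

$$\frac{h(n,s+1,r)}{h(n,s,r)}\ge\Big(1+\frac r{j+1}\Big)\Big(1-\frac1b\Big)\ge\Big(1+\frac 3b\Big)\Big(1-\frac1b\Big)>1.\qquad∎$$

Call a colored complete bipartite graph *even* if it has no odd subgraph. By Lemma 2 of [11], this holds iff $c_{uv}\equiv\alpha_u+\beta_v$ for suitable integers $\alpha_u,\beta_v$. Equivalently, any two rows are equal or complementary, and then the same is true of the columns. In an even coloring the costs of all perfect matchings have the same parity.

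**Lemma 2** *There is at most one set of fewer than $n/2$ cells whose recoloring makes $G$ even.*

**Proof.** It suffices to show that two distinct even colorings differ in at least $n$ cells. Suppose they differ at a cell $e$, and take a perfect matching through $e$. Each of its other $n-1$ edges spans a $2\times2$ subgraph with $e$, and the colorings must differ at a second cell of that subgraph. These subgraphs pairwise share only $e$. ∎

We need a rough isoperimetric inequality for permutations. We derive it from the following known fact (see [9]). There is an absolute constant $\kappa>0$ such that, for every subset of $\{0,1\}^m$ of density $a$, the points outside it that have a neighbor in it have density at least $\kappa a(1-a)/\sqrt m$. Passing from permutations to cubes by disjoint transpositions is a standard device. It is used in [6], for instance, to bound point probabilities from above.

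**Lemma 3** *Let $n\ge2$, and let $U\subseteq S_n$ have density $u$. The set $\partial U$ of permutations outside $U$ that are adjacent to a member of $U$ has density at least $\kappa u(1-u)/(2\sqrt n)$.*

**Proof.** Let $H=\langle(1\,2),(3\,4),\dots\rangle$ and $J=\langle(2\,3),(4\,5),\dots\rangle$. For a conjugate $H'$ of $H$, let $P_{H'}$ be the orthogonal projection that averages a real function on $S_n$ over each coset $\pi H'$. Let $P$ be the average of these projections. It is symmetric, fixes constants, and commutes with right translations.

Let $V$ be an eigenspace of $P$ within the functions of mean zero, with eigenvalue $\lambda$. It is invariant under right translations. Write $V^H,V^J$ for its subspaces fixed by $H,J$. Taking traces gives $\lambda\dim V=\dim V^H$. Since $J$ is conjugate to a subgroup of $H$, we have $\dim V^J\ge\dim V^H$. Since $H$ and $J$ generate $S_n$, we have $V^H\cap V^J=\{0\}$. Therefore $\lambda\le1/2$.

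Let $f$ be the indicator of $U$. With respect to the uniform probability measure, it follows that $\langle f,Pf\rangle\le u^2+u(1-u)/2$. Each coset $\pi H'$ is a cube of dimension $\lfloor n/2\rfloor$ whose edges join adjacent permutations. Apply the cube inequality in each coset, and average over cosets and over $H'$. The density of $\partial U$ is at least

$$\frac{\kappa}{\sqrt n}\,\mathbb E\big[P_{H'}f\,(1-P_{H'}f)\big]=\frac{\kappa}{\sqrt n}\big(u-\langle f,Pf\rangle\big)\ge\frac{\kappa\,u(1-u)}{2\sqrt n}.\qquad∎$$

## 3 Some Procedures

In this section $2\le r\le n-2$. A *crossing pair* $p=\{\pi,\pi'\}$ consists of adjacent perfect matchings with $c(\pi)=r+1$ and $c(\pi')=r-1$. We describe procedures that convert a crossing pair into solution matchings.

When discussing one pair, we label rows and columns so that $\pi$ is the identity and $\pi'=(1\,2)$. Then $c_{11}=c_{22}=1$ and $c_{12}=c_{21}=0$. Let $K=\{3,\dots,n\}$, and give each index $k\in K$ the color of $(k,k)$. There are $r-1\ge1$ red and $b-1\ge1$ blue indices in $K$. Write $G[T]$ for the subgraph whose rows and columns are indexed by $T$.

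**PROCEDURE 1: To obtain a solution matching from two common edges.**

Suppose $u,v\in K$ and $G[\{u,v\}]$ is odd. Exchanging $(u,u),(v,v)$ for $(u,v),(v,u)$ changes the cost by $\pm1$. Make this exchange in $\pi$ if the change is $-1$, and in $\pi'$ otherwise.

Call $p$ *rigid* if neither of its members is adjacent to a solution matching. For the rest of this section let $p$ be rigid. Then

$$c_{uv}+c_{vu}\equiv c_{uu}+c_{vv}\quad\text{for } u,v\in K, \tag{4}$$

$$c_{1a}=c_{a1},\quad c_{2a}=c_{a2},\quad c_{1a}+c_{2a}\le1\quad\text{for red } a\in K, \tag{5}$$

$$c_{1k}=c_{k2},\quad c_{2k}=c_{k1},\quad c_{1k}+c_{2k}\ge1\quad\text{for blue } k\in K. \tag{6}$$

Here (4) holds because Procedure 1 does not apply. For (5), the 2-exchange on $(i,i),(a,a)$ in $\pi$ shows that $c_{ia}+c_{ai}\ne1$ for $i=1,2$, and the one on $(2,1),(a,a)$ in $\pi'$ shows that $c_{2a}+c_{a1}\ne2$. For (6), the 2-exchanges of $(k,k)$ with $(1,2)$ and $(2,1)$ in $\pi'$ give the equalities, and the one with $(1,1)$ in $\pi$ gives the inequality. This $3\times3$ analysis also occurs in the proof of Theorem 3 of [11].

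For distinct $u,v,w\in K$ define

$$\delta(u,v,w)=c_{uv}+c_{vw}+c_{wu}+c_{uu}+c_{vv}+c_{ww}\pmod 2 .$$

By (4) this does not depend on the order of $u,v,w$. Call the triple *odd* if $\delta=1$. Substituting (4) also gives, for distinct $u,v,w,z\in K$,

$$\delta(u,v,w)\equiv c_{uv}+c_{uw}+c_{wv}+c_{ww}, \tag{7}$$

$$\delta(u,v,z)\equiv\delta(u,v,w)+\delta(v,z,w)+\delta(z,u,w). \tag{8}$$

A set $T\subseteq K$ is *useful* if it contains indices of both colors and one of the following holds:

* $T$ is an odd triple;
* $|T|=2$ and $G[T\cup\{1,2\}]$ is not even.

Let $d(p)$ be the number of useful sets.

**PROCEDURE 2: To obtain a solution matching from a useful set of size three.**

The diagonal cells of $T$ have total cost 1 or 2. Replacing them by a 3-cycle on $T$ changes the parity of this cost, so it changes the cost by $\pm1$. Make the replacement in $\pi$ or $\pi'$ accordingly.

**PROCEDURE 3: To obtain a solution matching from a useful set of size two.**

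Let $T=\{a,k\}$ with $a$ red and $k$ blue. By (4)–(6), the array of $G[\{1,2,a,k\}]$ has the form

$$\begin{pmatrix}1&0&x_1&y_1\\0&1&x_2&y_2\\x_1&x_2&1&z\\y_2&y_1&1-z&0\end{pmatrix},\qquad x_1+x_2\le1\le y_1+y_2 .$$

For $i=1,2$, replace the three diagonal cells of $\pi$ on $\{i,a,k\}$ by a 3-cycle. If $z=0$, use $i\to a\to k\to i$, which gives cost $r-1+x_i+y_{3-i}$. If $z=1$, use $i\to k\to a\to i$, which gives cost $r-1+x_i+y_i$.

One of the two choices of $i$ gives cost $r$. Otherwise $(y_1,y_2)=(x_2,x_1)$ when $z=0$, and $(y_1,y_2)=(x_1,x_2)$ when $z=1$. In both cases $x_1+x_2=y_1+y_2=1$, so rows 1 and 2 are complementary. Row $a$ equals the row $i$ with $x_i=1$. Row $k$ equals row $a$ if $z=0$, and its complement if $z=1$. So the array is even, contradicting the usefulness of $T$.

Procedures 2 and 3 give $d(p)$ solution matchings, each obtained from a member of $p$ by a 3-exchange. They are distinct, because $T$ is the set of indices of $K$ that the result does not fix. The next lemma handles the pairs for which $d(p)$ is small.

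**Lemma 4** *If $G$ has an odd subgraph, then a family of pairwise disjoint rigid crossing pairs $p$ with $d(p)<n/10$ has at most $nN_r/2$ members.*

**Proof.** Consider one such pair. Interchanging the colors replaces $r$ by $b$, and interchanges $\pi$ with $\pi'$ and the labels of columns 1 and 2. It preserves the solution matchings and the useful sets. So we may assume that at least $(n-2)/2$ indices of $K$ are red. A useful set has at most two red indices, and $2d(p)<n/5\le(n-2)/2$. Hence some red $w\in K$ lies in no useful set. Put

$$E=\{(u,v)\in[n]^2:\ c_{uv}+c_{uw}+c_{wv}+c_{ww}\equiv1\}.$$

Recoloring $E$ makes $G$ even, so $E\neq\emptyset$. We record three properties.

(i) *$E$ has no diagonal cell, no cell in $\{1,2\}^2$, and no cell in the row or column of a blue index.* By definition $E$ avoids row $w$ and column $w$, and by (4) it avoids $(u,u)$ for $u\in K$. Let $k$ be blue. No triple containing $w$ and $k$ is odd, and $G[\{1,2,w,k\}]$ is even. With (7), this gives the remaining assertions.

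(ii) *$E$ is symmetric.* By (4) and (5), $c$ is symmetric on the set consisting of $1,2$ and the red indices. By (i), $E$ involves only these indices.

(iii) *$|E|<n/2$.* Fix a blue $k$, and let $(u,v)\in E$. By (i), the subgraph with rows $u,k$ and columns $v,k$ contains exactly one cell of $E$, so it is odd. Hence $\{u,v,k\}\cap K$ is useful, by (7) if it is a triple and by definition otherwise. Each useful set arises from at most four cells, so $|E|\le4d(p)<n/2$.

By (iii) and Lemma 2, $E$ is the same set of edges of $G$ for every pair in the family.

Choose $(u,v)\in E$ with $v\in K$, and a blue $k$. The diagonal cells on $\{u,v,k\}$ have total cost 2 and avoid $E$. Each of the two 3-cycles on this set contains exactly one cell of $E$, so it has odd cost. By (4), one of $(v,k),(k,v)$ is blue, and the 3-cycle through that cell has cost 1. Substituting it into $\pi$ gives a solution matching $\sigma$, which we assign to the pair.

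One of $(u,v),(v,u)$ is the unique cell $e$ of $\sigma\cap E$. Call the other $f$. From $\sigma$ and $f$ we can recover $\pi$ without knowing the labels. Take the two cells that complete $e,f$ to a $2\times2$ subgraph, put them in place of the three edges of $\sigma$ that meet them, and join the two nodes left exposed. Since $f\in E$ and the pairs are disjoint, $\sigma$ is assigned to at most $|E|<n/2$ pairs. ∎

## 4 A Bound in Terms of the Two Tails

**Lemma 5** *If $2\le r\le n-2$ and $G$ has an odd subgraph, then a family of pairwise disjoint crossing pairs has at most $57nN_r$ members.*

**Proof.** For a solution matching $\sigma$ and $k=2,3$, let $o_k(\sigma)$ be the number of $k$-exchanges of $\sigma$ that change the parity of its cost. We divide the family into three classes.

*Class 1: pairs that are not rigid.* Each such pair distributes one unit equally among the solution matchings adjacent to its members. Since the pairs are disjoint, $\sigma$ receives a share from at most $o_2(\sigma)$ pairs.

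If $\{\pi,\pi'\}$ is one of them, then at most four edges of $\sigma$ lie outside $\pi\cap\pi'$. So at least $o_2(\sigma)-4n$ pairs of edges of $\pi\cap\pi'$ span odd subgraphs, and Procedure 1 turns these into distinct solution matchings. Thus $\sigma$ receives in total at most

$$\frac{o_2(\sigma)}{\max\{1,\ o_2(\sigma)-4n\}}\le4n+1 .$$

The class has at most $(4n+1)N_r$ members.

*Class 2: rigid pairs with $d(p)\ge n/10$.* Each such pair gives $1/d(p)$ to each of the solution matchings produced by Procedures 2 and 3. A solution matching $\sigma$ receives a share from at most $o_3(\sigma)$ pairs. Let $p$ be one of them.

We first bound the number of odd triples for $p$. Given an odd triple of one color, apply (8) with $w$ of the other color. This gives a useful triple whose two indices of equal color lie in the given triple. Each useful triple arises in this way from fewer than $n$ triples. So there are at most $n\,d(p)$ odd triples altogether.

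At most five edges of $\sigma$ lie outside $\{(k,k):k\in K\}$, and at most $5n^2$ of the 3-exchanges of $\sigma$ involve one of them. Every other 3-exchange that changes parity is one of the two 3-cycles on an odd triple. Hence

$$o_3(\sigma)\le5n^2+2n\,d(p)\le52n\,d(p).$$

Each share received by $\sigma$ is therefore at most $52n/o_3(\sigma)$. The class has at most $52nN_r$ members.

*Class 3: rigid pairs with $d(p)<n/10$.* By Lemma 4 there are at most $nN_r/2$ of these.

The three bounds sum to at most $57nN_r$. ∎

**Theorem 1.** *There are absolute constants $\gamma,C>0$ with the following properties.*

(i) *If $2\le r\le n-2$ and $G$ has an odd subgraph, then*
$$N_r\ \ge\ \gamma\,n^{-3/2}\min\{N_{\le r},\,N_{\ge r}\}.$$

(ii) *For every sufficiently large $n$ there are such $G$ and $r$ with*
$$0<N_r\le C\,n^{-3/2}\min\{N_{\le r},\,N_{\ge r}\}.$$

**Proof.** (i) Take a maximal family of pairwise disjoint crossing pairs. Let $Y$ consist of their members and all the solution matchings. By Lemma 5, $|Y|\le115nN_r$.

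Let $U_-$ and $U_+$ be the sets of permutations outside $Y$ with cost below and above $r$. A 2-exchange changes the cost by at most 2. So adjacent members of $U_-$ and $U_+$ would form a crossing pair, contradicting maximality. Let $U$ be the smaller of these two sets. Then $\partial U\subseteq Y$ and $|U|\le n!/2$, so Lemma 3 gives $|U|\le4\sqrt n\,|Y|/\kappa$. Therefore

$$\min\{N_{\le r},N_{\ge r}\}\le|U|+|Y|\le115n\,(1+4\sqrt n/\kappa)\,N_r .$$

(ii) Let $m=\lfloor n/2\rfloor$. Color $(i,j)$ red iff $i,j\le m$ or $i,j>m$, and then recolor the single cell $(1,1)$ blue. The result has an odd subgraph. For a uniformly random $\pi$, let $X$ be the number of $i\le m$ with $\pi(i)>m$. The cost of $\pi$ is $n-2X-1$ if $\pi(1)=1$, and $n-2X$ otherwise.

Both $X$ and $X$ conditioned on $\pi(1)=1$ are hypergeometric, with mean $(1+o(1))n/4$ and variance $(1+o(1))n/16$. By Stirling's formula their point probabilities are $O(n^{-1/2})$. Let $x$ be an integer median of $X$, and put $r=n-2x-1=(1+o(1))n/2$. Then

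$$N_r=O(n^{-3/2})\,n!,\qquad N_{\ge r}\ge \frac{n!}2,\qquad N_{\le r}\ge\Pr(X>x)\,n!\ge\Big(\frac12-o(1)\Big)n! .$$

Finally, $N_r>0$ by (i). ∎

A red matching of size $r$ gives $N_{\ge r}>0$, and a blue matching of size $b$ gives $N_{\le r}>0$. So Theorem 1(i) contains the existence theorem quoted in Section 1. It does not extend to $r=n-1$, as the identity matrix shows, nor by symmetry to $r=1$.

## 5 A Bound for Every Coloring

**Theorem 2.** *For every $n$, every coloring and every $0\le r\le n$, either $N_r=0$ or $N_r\ge\min\{r,n-r\}!$. For all $n$ and $r$, some coloring has $N_r=\min\{r,n-r\}!$.*

**Proof.** For equality, assume by symmetry that $r\ge b$, and let $G_R$ be a matching of size $r$.

We prove the bound by induction on $n$. Suppose $N_r>0$, and let $m=\min\{r,b\}$. We may assume $m\ge2$. If $r\ne b$, take an edge of the more frequent color in a solution matching, delete its ends, and apply induction. So let $r=b=m$.

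*Case 1: $m=2$.* Suppose the diagonal is the only solution matching, with $(1,1),(2,2)$ red. Put $\alpha=c_{12}+c_{21}$ and $\beta=c_{34}+c_{43}$. The permutations $(1\,2)$, $(3\,4)$ and $(1\,2)(3\,4)$ show that $\alpha\ne2$, $\beta\ne0$ and $\alpha+\beta\ne2$. So $(\alpha,\beta)$ is $(0,1)$ or $(1,2)$. By color symmetry we may take $(1,2)$.

The other transpositions give $c_{ik}=c_{ki}$ for $i\le2<k$. Then $(1\,4)(2\,3)$ gives $c_{14}=c_{23}$. Put $y=c_{13}+c_{14}$. The cycle $(1\,3\,4)$ has cost $2+y$, so $y\in\{1,2\}$. The two 3-cycles on $\{1,2,3\}$ have costs $y$ and $y+1$. One of these is 2, a contradiction.

*Case 2: $m\ge3$.* If some color has no matching of size $m+1$, then all $m!$ completions of a matching of size $m$ in that color are solution matchings. Otherwise fix red and blue matchings $M_R,M_B$ of size $m+1$, and a row $u$ missed by $M_R$.

There are at least $m$ columns $v$ such that deleting $u$ and $v$ destroys at most one edge of $M_B$. Indeed, all columns qualify if $M_B$ misses $u$. If it does not, then the mate of $u$ and the $m-1$ columns missed by $M_B$ qualify. For each such $v$, the graph $G-u-v$ has red and blue matchings of size $m$.

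Suppose each of these graphs has an odd subgraph. By Theorem 1(i), each of the edges $(u,v)$ extends to a solution matching. By induction it extends to at least $(m-1)!$ of them. Hence $N_r\ge m!$.

Suppose instead that some $G-u-v$ is even. From a solution matching, remove two edges that between them cover $u$ and $v$. The remaining $2m-2$ edges span an even subgraph $G'$, whose rows form at most two classes of identical rows, and likewise for columns. Permuting a class preserves cost, so we are done if some class has size at least $m$.

Otherwise all four classes have size $m-1$. For $m\ge4$, permuting rows gives $((m-1)!)^2\ge m!$ solution matchings. For $m=3$, the perfect matchings of $G'$ have cost 0, 2 or 4, and sixteen of them have cost 2. The four remaining edges have cost between 1 and 3, hence cost 2. So $N_r\ge16$. ∎

## 6 Comparison with a Maximum Red Matching

We now compare an arbitrary coloring with the example of Section 2. Additional red edges can destroy solution matchings. We show that they either create more than they destroy, or make $N_{\ge r}$ large enough for Theorem 1 to be of use.

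We use M. Hall's theorem [5]: a bipartite graph with a perfect matching and minimum degree at least $k$ has at least $k!$ perfect matchings.

**Lemma 6** *Let $n$ be sufficiently large and $2n/5\le r\le n-2$. Suppose a maximum matching of $G_R$ has size $s\ge r$, and put $h=h(n,s,r)$. Then at least one of the following holds.*

(a) $N_{\ge r}\ge n^2h$.

(b) *$N_r\ge h$, and the inequality is strict if $s>r$ and $G_R$ has more than $s$ edges.*

**Proof.** Label rows and columns so that $M=\{(i,i):i\in[s]\}$ is a maximum red matching. Put $j=s-r\le b$. If $j=0$, all $b!=h$ completions of $M$ are solution matchings, and (b) holds. So assume $j\ge1$.

Call the red edges outside $M$ *extra*. By maximality, each is off the diagonal and has at least one index in $[s]$. Let $\mathcal B_k$ be the set of perfect matchings with exactly $r$ edges of $M$ and exactly $k$ extra edges. Let $\mathcal S_k$ be the set of solution matchings with exactly $k$ extra edges. Write $\mathcal B_+,\mathcal S_+$ for the unions over $k\ge1$. Since $\mathcal B_0=\mathcal S_0$,

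$$N_r-h=|\mathcal S_+|-|\mathcal B_+|.$$

So (b) follows if we show that

$$|\mathcal B_+|\le\tfrac12|\mathcal S_+|,\qquad\text{and }\ \mathcal S_+\ne\emptyset\ \text{ if an extra edge exists.} \tag{9}$$

A *link* is a pair $\{u,v\}$ of distinct indices with $(u,v)$ or $(v,u)$ red. There are three types.

* Type I: both indices are in $[s]$, and both cells are red.
* Type II: exactly one index is in $[s]$.
* Type III: both indices are in $[s]$, and exactly one cell is red.

Fix a maximal family of pairwise disjoint links, and let $L=\lceil n^{3/4}\rceil$. All implied constants below are absolute.

**Case 1** *The family has $L$ links of type I, or $L$ links of type II, or it has $L$ links of type III and $j\ge\sqrt n$.*

Let $F$ consist of $M$ and the red cells of these $L$ links. It has maximum degree at most 2. Let $\rho$ be the number of matchings of size $r$ in $F$, and let $q=24$.

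Choose $q$ of the links. Take both red cells from each if the type is I, and one red cell from each otherwise. Complete these to a matching of size $r$ using edges of $M$. For the three types respectively, this shows that $\rho$ is at least

$$\binom Lq\binom{s-2q}{r-2q},\qquad\binom Lq\binom{s-q}{r-q},\qquad\binom Lq\binom{s-2q}{r-q}.$$

Since $r\ge2n/5$, the ratios of these numbers to $\binom sr$ are $\Omega(L^q)$, $\Omega(L^q)$ and $\Omega((Lj/n)^q)$. So in each case $\rho=\Omega(n^6)\binom sr$.

We claim that $N_{\ge r}\ge n^{-3}\rho\,b!$. Suppose first that $b\ge4$, and take a matching $T\subseteq F$ of size $r$. On the nodes missed by $T$, the edges outside $F$ form a bipartite graph of minimum degree at least $b-2\ge b/2$. This graph has a perfect matching, and hence at least $(b-2)!$ of them. Each resulting completion meets $F$ exactly in $T$, so $N_{\ge r}\ge\rho\,(b-2)!$. If $b\le3$, complete each $T$ in all $b!$ ways; no perfect matching is obtained more than $\binom nb\le n^3$ times. This proves the claim.

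By (3), $N_{\ge r}=\Omega(n^3)h$, and (a) holds.

**Case 2** *The family has $L$ links of type III, and $j<\sqrt n$.*

If a perfect matching fixes both indices of one of these links, transposing them lowers the cost by 1 and adds one extra edge.

Let $\pi\in\mathcal B_k$ with $k\ge1$. By the maximality of $M$, $k\le j$. At least $L-j\ge4k$ of the links have both indices fixed by $\pi$. Transposing any $k$ of them gives a member of $\mathcal S_{2k}$. This operation is reversed by specifying which $k$ of the $2k$ extra edges are new. Hence

$$\binom{4k}{k}|\mathcal B_k|\le\binom{2k}k|\mathcal S_{2k}|,$$

and so $|\mathcal B_k|\le|\mathcal S_{2k}|/2$. Also, transposing $j$ of the links in the identity gives a member of $\mathcal S_j$. Thus (9) holds.

**Case 3** *The family has fewer than $L$ links of each type.*

Let $Z$ be the union of its links, so that $|Z|<6L$, and let $I=[s]\setminus Z$. Every extra edge has an index in $Z$. So a perfect matching has at most $12L$ extra edges, and every off-diagonal cell of $G[I]$ is blue. Each member of $\mathcal B_+$ has at least $r-6L\ge n/3$ fixed points in $I$. We use two more procedures, neither of which removes an extra edge.

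**PROCEDURE 4: To lower the cost by $k\ge2$.** Replace $k$ fixed points in $I$ by a $k$-cycle on them.

**PROCEDURE 5: To lower the cost by 1.** Suppose the perfect matching has at least $n/3$ fixed points in $I$ and a blue edge $(u,v)$. For at least $n/12$ of these fixed points $i$, the pair $(c_{ui},c_{iv})$ has the same value $(\alpha,\beta)$. Put $\ell=1+\alpha+\beta$, and choose distinct $i_1,\dots,i_\ell$ among them. Replace $(u,v)$ and these $\ell$ diagonal cells by

$$(u,i_1),\ (i_1,i_2),\ \dots,\ (i_\ell,v).$$

The cost changes by $\alpha+\beta-\ell=-1$, and the number of extra edges rises by $\ell-1$.

For $2\le k\le12L$, Procedure 4 turns each member of $\mathcal B_k$ into at least $\binom{\lceil n/3\rceil}{k}\ge\binom{\lceil n/3\rceil}{2}$ different members of $\mathcal S_k$. It is reversed by specifying one of at most $n$ cycles. So $|\mathcal B_k|=O(1/n)\,|\mathcal S_k|$, uniformly in $k$.

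A member $\pi$ of $\mathcal B_1$ has $b-1\ge1$ blue edges. So Procedure 5 can be applied with at least $(b-1)n/12$ choices of $(u,v)$ and $i_1$. Each gives some $\sigma\in\mathcal S_\ell$. From $\sigma$ and $i_1$ we recover $\ell$, then $i_2,\dots,i_\ell,u,v$, and finally $\pi$. The index $i_1$ is one of the $j+\ell\le b+3\le5(b-1)$ points of $[s]$ that $\sigma$ does not fix. Hence $|\mathcal B_1|\le60|\mathcal S_+|/n$. Summing over $k$ gives the inequality in (9).

Finally, suppose $(u,v)$ is an extra edge. The transposition $(u\,v)$ has cost $s-1$ or $s$, which is $r+k$ for some $0\le k\le j$. It has at least $s-6L-2\ge j+n/3$ fixed points in $I$. If $k=0$, it lies in $\mathcal S_+$. If $k\ge2$, apply Procedure 4. If $k=1$, it has $b-1\ge1$ blue edges, and Procedure 5 applies. So $\mathcal S_+\ne\emptyset$, and (9) holds. ∎

## 7 The Exact Minimum

**Theorem 3.** *There is an $n_0$ such that the following holds whenever $n\ge n_0$, $2\le r\le n-2$, $r\le s\le n$ and $n-r\le t\le n$. Among the colorings of $K(n,n)$ with an odd subgraph, a red matching of size $s$ and a blue matching of size $t$, the minimum of $N_r$ is*

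$$\min\{\,h(n,s,r),\ h(n,t,n-r)\,\}.$$

*If $s>r$ and $t>n-r$, then in every coloring attaining the minimum, either $G_R$ consists of $s$ disjoint edges or $G_B$ consists of $t$ disjoint edges.*

**Proof.** Let $\mu>0$ be the displayed number. It is attained by the example of Section 2, or by the corresponding example with $t$ blue cells.

Now take any coloring satisfying the hypotheses. By color symmetry assume $r\ge n/2$. Let $s^*\ge s$ be the size of a maximum red matching, and apply Lemma 6. If (b) holds, then Lemma 1 gives

$$N_r\ge h(n,s^*,r)\ge h(n,s,r)\ge\mu .$$

When $s>r$, equality throughout forces $s^*=s$ and forces $G_R$ to have exactly $s$ edges. So we may assume that (a) holds, which gives $N_{\ge r}\ge n^2\mu$.

If $b\ge2n/5$, the same argument for blue either finishes the proof or gives $N_{\le r}\ge n^2\mu$. If $b<2n/5$, then $r>3n/5$, so $(r!)^2\ge n^2\,n!$ for large $n$. Completing a blue matching of size $b$ in all possible ways and using (3), we again obtain

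$$N_{\le r}\ge r!\ge n^2\,\frac{n!}{r!}\ge n^2\mu .$$

Both tails are now at least $n^2\mu$. Theorem 1(i) gives $N_r\ge\gamma\sqrt n\,\mu$, which exceeds $\mu$ for large $n$. ∎

Some restriction on $n$ is necessary in Theorem 3. Let $n=4$, and let the red cells be $(i,i)$ and $(i,i+1)$ with indices modulo 4; this is the ménage board. It has an odd subgraph, and both colors have perfect matchings. The red graph is an 8-cycle, which has 20, 16 and 2 matchings of sizes 2, 3 and 4. By inclusion and exclusion,

$$N_2=2\cdot20-3\cdot16+6\cdot2=4<6=h(4,4,2).$$

We have not determined the least admissible $n_0$.
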